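\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Learning the Whittle index policy for restless bandits with bounded regret per arm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the order of the cost of learning the Whittle index policy on-line. For $N$ identical indexable arms with positive transition probabilities, a simple scheme loses $O(N)$ in total, uniformly over all horizons, against the policy that has the exact indices from the start. For several classes of arms in fixed proportions it loses $O(N+\log T)$ over $T$ steps. Both orders are optimal. No global attractor or fast mixing of the joint chain is assumed. Accurate indices alone do not give such bounds: we show that a few steps of exploration can cost $e^{\Omega(N)}$. The scheme undoes its exploration by replaying recorded transitions, and passing the records along a ring of arms makes the bias of the replay exponentially small in $N$.
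\end{abstract}

\section{Introduction}

Restless bandits model the sharing of a scarce resource among processes that evolve whether or not they are served, such as wireless channels, web pages, queues and machines. See \cite{Gittins,Nino} for the theory and its applications. Exact optimization is PSPACE-hard \cite{Papa}. The standard remedy is the policy of Whittle \cite{Whittle}, which attaches an index to each state of each of the $N$ arms and serves the $M$ arms with the largest indices. It is asymptotically optimal when its mean field dynamics have a global attractor \cite{Weber}, typically with an exponentially small gap \cite{Gast}.

The indices depend on a model that is often unknown. Avrachenkov and Borkar \cite{AB} gave a two time scale Q-learning scheme that converges to them and works with single arms only. Variants, and rates of convergence for the estimates, appear in \cite{NeurWIN,Robledo,XiongLi}. The experiments of \cite{AB} use identical arms with a shared memory. They show that the ranking of the states is learned very quickly, and that the remaining loss against the exact Whittle policy is due to exploration. Bounds on this loss, the regret, were left as an open problem.

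In this work we find how small the regret can be. Fix the single-arm models and the fraction $M/N$.

\begin{itemize}
\item For identical arms with positive transition probabilities, our scheme has regret $O(N)$ \emph{uniformly in the horizon} $T$. Learning thus costs a bounded amount per arm over the whole infinite future.
\item For several classes of arms in fixed proportions, and without positivity, the regret is $O(N+\log T)$. Theorem~1 gives explicit bounds that also cover the case where all arms are different.
\item Neither order can be improved (Proposition~2).
\item For identical arms whose mean field fixed point is nonsingular and only \emph{locally} stable, the regret against the true optimum is $O(N)$ up to horizons exponential in $N$ (Corollary~1).
\end{itemize}
The scheme has one tuning constant, which must exceed a threshold determined by the single-arm models and $M/N$. If the threshold is unknown, the constant can be made to grow arbitrarily slowly with $N$.

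The main difficulty is that the Whittle policy can have a very long memory even when every arm mixes quickly. Proposition~1 gives a four-state indexable arm for which a fixed number of exploration steps, followed by the \emph{exact} Whittle policy, incurs regret $e^{\Omega(N)}$. Any bound that involves the mixing time or the bias span of the joint chain under the Whittle policy is exponential in $N$ on this example. We therefore return the population to the trajectory it would have followed without exploration. Since errors can persist for an exponential time, we do this with exponential accuracy, although only $O(N)$ samples are available. This is the main novelty of the paper (Lemma~5).

Earlier regret bounds for index policies grow like $\sqrt{T}$. The closest is due to Akbarzadeh and Mahajan \cite{Akbar}. Their Bayesian regret against the Whittle policy is $\tilde O(\sqrt T)$ times a polynomial in $N$, with constants that come from a mixing assumption on the joint chain. See also \cite{Wang,XiongWang}, and \cite{Wu} for sample complexity. Logarithmic bounds for general Markov decision processes \cite{Burnetas} have constants that depend on the joint state space. For arms observed only when played, logarithmic regret is known against the best fixed arms \cite{Tekin}, and the learning of myopic policies is studied in \cite{Dai,Barak}. That a priority rule may explore enough by itself to give bounded regret was observed for the $c\mu$ rule in \cite{Krish}.

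Our scheme borrows three ideas. Real arms that copy the controls of virtual arms until the two meet were introduced by Hong, Xie, Chen and Wang \cite{Hong}, with a known model and independent virtual arms. Queues of recorded transitions serve as a simulator in the off-line evaluation method of \cite{Mandel}. Coalescence of random maps is taken from \cite{Propp}. When these are combined on-line, the records come from the very arms that are being steered, and the simulation is biased. The ring that controls this bias, and the counting argument that analyzes it, appear to be new.

Section II sets up the problem and Section III describes the scheme. Section IV contains two examples, which give the lower bounds. Section V proves the upper bounds.

Throughout, $t$ is time, $\alpha,\beta$ are arms, $c$ is a class, $i,j$ are states and $u$ is a control. Superscripts for classes are dropped when a single class is considered. We write $\spn(v)=\max v-\min v$. Logarithms are natural, and $\gamma,\gamma'$ are positive constants that do not depend on $N$ or $T$.

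\section{Whittle index and regret for restless bandits}

There are $N$ arms with states $X^\alpha_t\in S=\{1,\dots,d\}$ and controls $U^\alpha_t\in\U=\{0,1\}$. Exactly $M$ arms are active ($U^\alpha_t=1$) at each time, where $1\le M<N$. The arms form $J$ known classes of sizes $N_1,\dots,N_J$. Put
$$\kappa:=\lceil N/\min\nolimits_c N_c\rceil .$$
Thus $\kappa=1$ for identical arms, $\kappa=J$ for classes of equal size, and $\kappa=N$ if all arms are different.

The arms of class $c$ share an unknown kernel $p^c(j|i,u)$ and an unknown law on $[0,1]$ for the reward, with mean $r^c(i,u)$. Given the past and the current controls, all rewards and next states are independent. All of them are observed. The vector $X_t\in S^N$ is the \emph{configuration}, and the triple $(c,i,u)$ is the \emph{type} of a transition. We assume:

\head{(C0)} There are $\tau_0\ge1$, $q>0$ and, for each class, a state $i_0$, such that a single arm satisfies $P(X_{\tau_0}=i_0)\ge q$ from every initial state under every admissible control.

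\medskip
This is the unichain hypothesis of \cite{AB} with a form of aperiodicity added. It holds with $\tau_0=1$ when some state can always be reached in one step. This covers all positive kernels, and also the restart example of \cite{AB}.

For a subsidy $\lambda$ paid to a passive arm, consider the dynamic programming equation
\begin{equation}
Q(i,u)=r(i,u)+\lambda(1-u)-g+\sum_j p(j|i,u)V(j),\qquad V(i)=\max_u Q(i,u). \label{DP}
\end{equation}
Under (C0) it has a solution, in which $g$ is unique and $V$ is unique up to an additive constant \cite{Puterman}. Let $A^c_\lambda(i):=Q(i,1)-Q(i,0)$ for class $c$.

\head{(C1)} (Indexability without ties) Each function $\lambda\mapsto A^c_\lambda(i)$ has exactly one zero, the Whittle index $\lambda^c(i)$. The $Jd$ indices are distinct.

\head{(C2)} Each matrix with entries $p^c(j|i,0)+p^c(j|i,1)$ is irreducible.

\medskip
The Whittle policy $\varphi:S^N\to\U^N$ activates the $M$ arms with the largest indices. Ties between arms of the same class in the same state are broken by their labels. Let $v_T(y)$ be its expected total reward over $T$ steps from the configuration $y$, with $v_T:=0$ for $T\le0$. The regret of a learning scheme is
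$$
R(T):=v_T(y)-E\Big[\sum_{t<T}\sum_\alpha r^{c(\alpha)}(X^\alpha_t,U^\alpha_t)\Big],
$$
where $c(\alpha)$ is the class of $\alpha$. The natural choice, used in Section IV, is $y=X_0$. Our upper bounds hold for any \emph{reference configuration} $y$ that is given to the scheme, whatever $X_0$ is.

\section{Learning the Whittle policy with replay}

The scheme is built from three operations.

\head{Estimation.} Form the empirical kernels and mean rewards from all transitions observed so far, pooled within classes. For each $(c,i)$, take any zero of the empirical version of $\lambda\mapsto A^c_\lambda(i)$. These zeros are the equilibria of the slow iteration of \cite{AB} for the empirical model, and can also be found by bisection. The empirical model need not be indexable. Let $\hat\varphi$ be the index policy given by these numbers. If some type has not been observed, or the empirical model is not unichain, use an arbitrary ranking.

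\head{Pause with parameter $D$.} An \emph{exploration step} activates a uniformly random set of $M$ arms, independently of the past. A pause consists of $2D$ exploration steps. During the first $D$ of them, each arm keeps a \emph{record} of each of its transitions, consisting of the type and the next state. The records are stored in chronological order on that arm's own \emph{shelf}, which is empty when the pause begins. Nothing is put on the shelves during the last $D$ steps.

\head{Replay from $y$.} Maintain a virtual configuration $Y_t$, initially equal to $y$. Apply the controls $U_t=\hat\varphi(Y_t)$ to the real arms and observe $X_{t+1}$. The arms of each class are arranged in a fixed ring, with $\alpha+1$ denoting the successor of $\alpha$. Update the virtual arms in the order of their labels, as follows.
\begin{itemize}
\item If $Y^\alpha_t=X^\alpha_t$, set $Y^\alpha_{t+1}=X^\alpha_{t+1}$.
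\item Otherwise arm $\alpha$ issues a \emph{request} of type $(c(\alpha),Y^\alpha_t,U^\alpha_t)$. The request visits the shelves of $\alpha+1,\alpha+2,\dots,\alpha$ in turn. A shelf with no unused record of this type \emph{passes it on}. The first shelf that has one hands over its earliest unused record of this type, and $Y^\alpha_{t+1}$ is the next state in that record. If no shelf has one, the request \emph{fails} and we set $Y^\alpha_{t+1}=X^\alpha_{t+1}$.
\end{itemize}
Exactly $M$ real arms are active at each step. Once a real arm meets its virtual copy, the two stay together. When all have met, the replay is simply the policy $\hat\varphi$.

\head{The scheme.} Fix an integer $L$. For $k=0,1,2,\dots$ let
$$s_k:=2^kN,\qquad D_k:=\kappa L2^k,\qquad T_k:=ND_k+\lceil e^{s_k}\rceil .$$
Epoch $k$ runs as follows.
\begin{enumerate}
\item Let $y_k$ be the current real configuration, except that $y_0:=y$.
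\item If some type has been observed fewer than $Ls_k$ times, make a pause with parameter $D_k$.
\item Estimate $\hat\varphi$.
\item Replay from $y_k$ for $T_k$ steps.
\end{enumerate}
Epoch $0$ always has a pause. In an epoch without one, the real and virtual configurations agree throughout. The indices are computed only $O(\log\log T)$ times by time $T$.

Here is the intuition for the ring. A model estimated from $O(N)$ samples has errors of order $N^{-1/2}$. These are as large as the fluctuations of the population, so we drive the virtual arms by true transitions instead. But the records of an arm are correlated with its state, hence with its requests, and so the use of a record can depend on its value. The last $D$ steps of the pause weaken this dependence by a factor $e^{-\gamma D}$. To reach $e^{-N}$ in this way would cost order $N^2$. On the ring, however, a record can affect its own use only through a chain of influences that goes all the way round. This will give the factor $e^{-\gamma DN_c}$.

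\section{Examples}

The first example shows why exploration has to be undone. The second shows that the orders in Theorem~1 are optimal.

\subsection{Example with two attractors}

Consider identical arms with $M=\mu N$ for a fixed $\mu$, and let $x_t$ be the empirical distribution of $X_t$. Under $\varphi$, the conditional mean of $x_{t+1}$ is $\Psi(x_t)$. The mean field map $\Psi$ activates mass $\mu$ in the order of the indices and then applies the kernel. It is continuous on the simplex and does not depend on $N$. We use the following standard fact.

\head{Lemma 1} Let $\K$ be a compact subset of the simplex such that $\Psi^{n_0}(\K)$ lies in the relative interior of $\K$, and let $\epsilon>0$. There is $\gamma>0$ such that, if $x_0\in\K$, the following holds with probability at least $1-2d(T+2n_0)e^{-\gamma N}$. For every multiple $t\le T$ of $n_0$, we have $x_t\in\K$ and $\|x_{t+n}-\Psi^n(x_t)\|\le\epsilon$ for $n\le2n_0$.

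\head{Proof} By Hoeffding's inequality, $\|x_{t+1}-\Psi(x_t)\|_\infty>\epsilon'$ has probability at most $2de^{-2N\epsilon'^2}$. If $\epsilon'$ is small and this never happens before time $T+2n_0$, the conclusion follows from uniform continuity of $\Psi$ by induction on $t$. \done

Take $d=4$. With probability $\eta$ the next state is uniform. Otherwise it is given by the following table, which also lists the active rewards. Passive rewards are zero.
$$
\begin{array}{l|cccc}
\mbox{state } i & 1&2&3&4\\ \hline
\mbox{next state if active} & 3&1&2&1\\
\mbox{next state if passive} & 4&4&2&1\\
r(i,1) & 1&0&1/10&0
\end{array}
$$

\head{Proposition 1} There are $\eta,\gamma>0$, a rational $\mu$ and an integer $K_0$ with the following properties. The arm satisfies (C0)--(C2). For all large $N$ with $M=\mu N$ an integer, there is an initial configuration such that, for every $K\ge K_0$, making $K$ exploration steps and then following the exact Whittle policy gives $R(T)\ge MT/4$ at $T=\lfloor e^{\gamma N}\rfloor$.

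\head{Proof} (C0) and (C2) hold because the kernel is positive.

1.\ \emph{Indexability.} For $k=0,\dots,4$, let policy $k$ activate the states $1,\dots,k$. The difference between the active and passive Q-values of this policy is affine in $\lambda$. At states $3$ and $4$ it equals $r(i,1)-\lambda$. For $\eta=0$, its slopes at states $1$ and $2$ are the negatives of
$$(1,1),\quad(\tfrac12,\tfrac54),\quad(\tfrac43,\tfrac53),\quad(2,2),\quad(1,1)\qquad\mbox{for } k=0,\dots,4 .$$
Let $\lambda_k$ be its zero at state $k$ under policy $k-1$. For $\eta=0$ we get $(\lambda_1,\dots,\lambda_4)=(1,\frac15,\frac1{10},0)$. All policies are unichain at $\eta=0$, so these quantities are continuous in $\eta$. For small $\eta$ the slopes therefore stay negative and $\lambda_1>\dots>\lambda_4$.

Policies $k-1$ and $k$ have the same Q-values at $\lambda_k$. Use policy $k$ between $\lambda_{k+1}$ and $\lambda_k$, with $\lambda_0=\infty$ and $\lambda_5=-\infty$. The resulting difference at state $i$ is continuous, strictly decreasing and zero at $\lambda_i$. Its sign always agrees with the policy in use, so (\ref{DP}) holds. This proves (C1), with the ranking $1,2,3,4$.

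2.\ \emph{The good attractor.} Let $\mu=\frac14-b$ with $b>0$. Put $a_1=\min(x(1),\mu)$ and $a_2=\min(x(2),\mu-a_1)$. Then $\Psi=(1-\eta)\Psi_0+\frac\eta4(1,1,1,1)$, where
$$\Psi_0(x)=\big(x(4)+a_2,\ x(3),\ a_1,\ (x(1)+x(2)-\mu)^+\big).$$
On the set $\{x(1)\ge\mu\}$, the map $\Psi$ contracts the $\ell_1$ distance by the factor $1-\eta$. It has the fixed point
$$x^*=\tfrac14(1,1,1,1)+b(1-\eta)\,(1-\eta,\ \eta-1,\ -1,\ 1),$$
with $x^*(1)>\mu$. Start from a configuration that approximates $x^*$, and apply Lemma~1 to a small ball around $x^*$. For small $\gamma$, the Whittle policy then earns $M$ at every step before $T$, with probability $1-o(1)$.

3.\ \emph{The bad attractor.} For small $\epsilon>0$ let
$$\K:=\{x:\ x(2),x(3)\le\mu+\epsilon,\ \ \min(x(1)+x(2),\,x(3)+x(4))\le2\mu-\epsilon\}.$$
Under $\Psi_0$ the cohorts on $\{1,2\}$ and $\{3,4\}$ change places at each step, except that the mass $a_2$ leaves its cohort for the other. Start in $\K$. The bounds on $x(2)$ and $x(3)$ persist. Whenever the larger cohort is on $\{1,2\}$, it has $x(1)\ge1-3\mu>\mu$ and loses nothing.

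Let $z_n$ be the mass of the smaller cohort at its $n$-th visit to $\{1,2\}$. It is nonincreasing in $n$. At visit $n+1$, the mass in state $1$ is $(z_n-\mu)^+$, and the mass in state $2$ is at most the mass in state $1$ at visit $n$. Hence
$$z_{n+1}\le(z_n-\mu)^++(z_{n-1}-\mu)^+\le2(z_{n-1}-\mu)^+\le(z_{n-1}-\epsilon)^+ .$$
So there is an even $n_0$ such that, for all $n\ge n_0$, $\Psi_0^n(\K)$ lies in the set $\Z$ where one cohort is empty and $x(2),x(3)\le\mu$. This set lies in the relative interior of $\K$. Along an orbit in $\Z$, the reward per arm is alternately at most $\mu$ and at most $\mu/10$.

For small $\eta$, Lemma~1 thus applies to $\K$ and $\Psi$. Started in $\K$, the Whittle policy earns at most $\frac23Mt+O(M)$ in the first $t$ steps, for all $t\le T$, with probability $1-o(1)$.

4.\ \emph{Exploration.} For $\eta=0$, an arm under exploration is an irreducible chain with cycles of lengths $2$ and $3$. Its stationary law $\pi$ is proportional to $(1,\mu,\mu,1-\mu^2)$. As $\mu\uparrow\frac14$, we have $\pi(3)+\pi(4)\to\frac{19}{39}<\frac12$. So we can fix a rational $\mu<\frac14$, and then $\epsilon$, such that $\pi$ is interior to $\K$.

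Choose $K_0$ large and then $\eta$ small. Apply Hoeffding's inequality, which also holds for sampling without replacement, to the last $K_0$ steps. After any $t\ge K_0$ exploration steps, $x_t$ is then close to $\pi$, and in $\K$, with probability $1-o(1)$ uniformly in $t$. An exploration step from there earns $M(x_t(1)+x_t(3)/10)\le\frac23M$ on average. Together with steps 2 and 3, this gives $R(T)\ge(\frac13-o(1))MT$. \done

\subsection{Example with independent states}

Let $0<\Delta\le\frac14$, let $N\ge\max(24,\Delta^{-2})$ be a multiple of $4$, and let $M=N/4$. Take identical arms with $d=2$ and $p(j|i,u)=\frac12$, with half of the arms starting in each state. Passive rewards are zero. Active rewards are Bernoulli, with mean $\frac12$ in state $1$ and mean $\frac12\pm\Delta$ in state $2$. This defines two instances, with regrets $R^\pm$. Both satisfy (C0)--(C2), the indices are $r(i,1)$, and the Whittle policy is optimal.

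In the \emph{two-class variant}, the two states are replaced by two classes of $N/2$ one-state arms with the same rewards.

\head{Proposition 2} For every learning scheme, even one that knows $\Delta$, and every $T\ge1$,
$$\max(R^+(T),R^-(T))\ \ge\ \max\Big(\frac{\Delta N}{8},\ \frac{\min(\log T,\,N/32)}{64\Delta}\Big).$$
In the two-class variant the same holds with $\log T$ in place of the minimum.

\head{Proof} This is the usual change of measure. The states do not depend on the controls and $\varphi$ maximizes the immediate reward, so $R^\pm$ are nondecreasing. The first bound follows from $R^+(1)+R^-(1)=\Delta M$.

For the second, monotonicity lets us assume $T\le e^{N/16}$, since $\log\lfloor e^{N/16}\rfloor\ge N/32$. With probability at least $1-2Te^{-N/8}\ge\frac12$, each state holds at least $M$ arms at all times before $T$. Condition on this event, and let $n_2$ be the number of activations in state $2$. The conditional regrets are
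$$\tilde R^-=\Delta E^-[n_2],\qquad \tilde R^+=\Delta E^+[MT-n_2],$$
and $R^\pm(T)\ge\tilde R^\pm/2$. The Kullback--Leibler divergence between the two conditional laws is at most $16\Delta^2E^-[n_2]$.

Apply the Bretagnolle--Huber inequality $P(B)+P'(B^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$ (Theorem 14.2 of \cite{Lattimore}) to $B=\{n_2\ge MT/2\}$. It gives
$$\tilde R^-+\tilde R^+\ge\tfrac14\Delta MT\,e^{-16\Delta\tilde R^-}.$$
With $z=16\Delta\max(\tilde R^+,\tilde R^-)$, we obtain $e^{2z}\ge2ze^z\ge\Delta^2NT\ge T$, which is the claim. The two-class variant needs neither the conditioning nor the restriction on $T$. \done

\section{Regret analysis}

The bounds involve two further constants. The first is the radius $\rho$ of Lemma~2 below. The second is an integer $\tau\ge\tau_0\lceil q^{-2}\log 2d\rceil$ with the following property. From any state, an arm that is active with probability $M/N$, independently at each step, uses all $2d$ of its types within $\tau$ steps with probability at least $\frac12$. Such a $\tau$ exists by (C2). The constants $q,\rho,\tau$ depend only on the single-arm models and on $M/N$.

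Lemma~2 shows that a fixed accuracy of estimation recovers the Whittle policy exactly. Lemma~3 collects the consequences of (C0). Lemma~4 shows that after a pause most arms are well stocked and have forgotten their records. Lemma~5 uses this to show that the replay has nearly the right law. Theorem~1 then sums over the epochs.

\head{Lemma 2} There is $\rho>0$ such that $\hat\varphi=\varphi$ whenever all empirical transition probabilities and mean rewards are within $\rho$ of their true values.

\head{Proof} Let $f_t(i)$ be the least probability, over all controls, of being at $i_0$ exactly $t$ steps after starting at $i$. Then
\begin{equation}
f_0(i)=I\{i=i_0\},\qquad f_t(i)=\min_u\sum_jp(j|i,u)f_{t-1}(j). \label{ft}
\end{equation}
This is continuous in $p$. So (C0) holds with $q/2$ on a compact neighborhood of the true model, and there the mean hitting times of $i_0$ are uniformly bounded. The solution of (\ref{DP}) with $V(i_0)=0$ is then bounded for bounded $\lambda$. Being unique, it is jointly continuous in $\lambda$ and the model.

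The relative values of the always passive policy do not depend on $\lambda$ and are bounded on the neighborhood. Hence, for some $B$ and all $\lambda\ge B$, they solve (\ref{DP}) and give $A_\lambda(i)<0$. In the same way $A_\lambda(i)>0$ for $\lambda\le-B$. So zeros exist and lie in $[-B,B]$. By compactness and (C1), they all tend to $\lambda^c(i)$ as the model tends to the true one. The claim follows because the indices are distinct. \done

We realize the transitions by random \emph{tables} $\xi^\alpha_t:S\times\U\to S$. All entries $\xi^\alpha_t(i,u)$ are independent, with laws $p^{c(\alpha)}(\cdot|i,u)$, and
$$X^\alpha_{t+1}=\xi^\alpha_t(X^\alpha_t,U^\alpha_t).$$
The scheme sees only the entries that the real arms use.

\head{Lemma 3} (a) For all $T$, $\spn(v_T)\le N\tau q^{-N}$.

(b) Suppose the controls at each time depend only on earlier tables and on independent randomization. Let $Z^\alpha_0=S$, let $Z^\alpha_{t+1}$ be the image of $Z^\alpha_t$ under $\xi^\alpha_t(\cdot,U^\alpha_t)$, and let $\theta^\alpha$ be the first time at which $|Z^\alpha_t|=1$. Then $P(\theta^\alpha>n\tau)\le2^{-n}$ for all integers $n\ge0$, and for each class $c$,
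$$E\Big[\exp\Big(\frac1{4\tau}\sum_{\alpha:\,c(\alpha)=c}\theta^\alpha\Big)\Big]\le2^{N_c}.$$

\head{Proof} Consider $n$ chains that move independently given the past and their controls. By (\ref{ft}), the product of $f_{\tau_0-t}$ over their states is a submartingale. So all of them are at $i_0$ at time $\tau_0$ with probability at least $q^n$.

With $n=N$, this is a Doeblin condition for the joint chain under $\varphi$. Its laws at time $t$ from two initial configurations are within $(1-q^N)^{\lfloor t/\tau_0\rfloor}$ in total variation. Summing over $t$ gives (a).

Two trajectories driven by the same tables and controls move independently until they meet. With $n=2$, they meet within $\tau_0$ steps with probability at least $q^2$. By a union bound and the choice of $\tau$, the set $Z^\alpha$ becomes a singleton in any $\tau$ consecutive steps with conditional probability at least $\frac12$. This is the tail bound.

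For a nonempty $Z\subset S$, let $\psi(Z)$ be the supremum over controls of $E[e^{\theta/(4\tau)}]$, for a single arm with initial set $Z$. Then
$$1\le\psi\le\sum_{n\ge1}2^{-n}e^{n/4}<2,\qquad e^{I\{|Z|>1\}/(4\tau)}E[\psi(\xi(Z,u))]\le\psi(Z)\quad\mbox{for both } u.$$
The tables of different arms are independent, so the product over the class of
$$\psi(Z^\alpha_t)\exp\big(\min(t,\theta^\alpha)/(4\tau)\big)$$
is a supermartingale. Letting $t\to\infty$ completes the proof. \done

For the next two lemmas, consider a pause with parameter $D\ge256\tau^2$. Condition on the past, and count time from the start of the pause. Put $m:=\lfloor D/\tau\rfloor$, so that $m\ge256\tau$ and $m\ge D/(2\tau)$. Call an arm $\alpha$ \emph{sound} if
\begin{itemize}
\item its shelf receives at least $m/4$ records of each of its $2d$ types, and
\item the composition of the maps $\xi^\alpha_t(\cdot,U^\alpha_t)$, $D\le t<2D$, is a constant map.
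\end{itemize}
Let $\mathcal E$ be the event that, in every class, more than three quarters of the arms are sound.

\head{Lemma 4} $P(\mathcal E^c)\le\sum_ce^{-mN_c/128}$.

\head{Proof} The controls of a single arm during the pause are i.i.d. Each of the first $m$ blocks of $\tau$ steps contains all its types with conditional probability at least $\frac12$. By Hoeffding's inequality, fewer than $m/4$ blocks do so with probability at most $e^{-m/8}$. By Lemma~3, the second requirement fails with probability at most $2^{-m}$. So an arm is unsound with probability at most $2e^{-m/8}$.

Different arms are dependent through their controls. The indicators $U^\alpha$ of a uniform $M$-subset are negatively associated \cite{JoagDev}. In particular, $E\prod h_\alpha(U^\alpha)\le\prod Eh_\alpha(U^\alpha)$ for nonnegative functions $h_\alpha$ that are all nondecreasing or all nonincreasing. Every function on $\{0,1\}$ is of one of these two kinds. Splitting the product accordingly and using the Cauchy--Schwarz inequality gives
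\begin{equation}
E\prod_\alpha h_\alpha(U^\alpha)\le\prod_\alpha\big(E[h_\alpha(U^\alpha)^2]\big)^{1/2} \label{CS}
\end{equation}
for all nonnegative $h_\alpha$. (This is a special case of the inequality in \cite{Carlen}.) Integrating out one time step after another extends (\ref{CS}) to functions $h_\alpha$ of the whole control sequence of arm $\alpha$.

Given the controls, the arms are independent. For the arms in a given set of size $n$, take $h_\alpha\le1$ to be the conditional probability that $\alpha$ is unsound. Then all of them are unsound with probability at most $(2e^{-m/8})^{n/2}$. Hence at least $N_c/4$ arms of class $c$ are unsound with probability at most $2^{N_c}(2e^{-m/8})^{N_c/8}\le e^{-mN_c/128}$. \done

The next lemma is the key step. Write $P_y$ for the law of the trajectory of the true system under $\varphi$, started at $y$.

\head{Lemma 5} Let the pause be followed by a replay of finite length that uses the policy $\varphi$ and starts from a configuration $y$ fixed before the pause. There is an event $G$ with
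$$P(G^c)\le2\sum_c\exp\Big(-\frac{DN_c}{256\tau^2}\Big)$$
such that:

(i) on $G$, every type of each class $c$ is observed at least $DN_c/(11\tau)$ times during the pause;

(ii) on $G$, $X^\alpha_t\ne Y^\alpha_t$ for at most $ND$ pairs $(t,\alpha)$, and $X_t=Y_t$ from step $ND$ of the replay onwards;

(iii) $P(G,\ Y=w)\le P_y(w)$ for every path $w$.

\head{Proof} We shall permute the entries of the tables so that $Y$ becomes the ordinary trajectory of $\varphi$ driven by the permuted tables. The permutation depends on the tables. We show that it can nevertheless be undone, which bounds the law of the permuted tables by the original law.

Fix the controls of the pause, which are independent of the tables. Let $\xi$ be the finite array of all tables of the pause and the replay.

1.\ \emph{A stopping rule.} For any such array $\zeta$, define for $t\ge2D$ a trajectory $\bar Y$, controls $\bar U$ and sets $Z^\alpha$ by
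$$\bar Y_{2D}=y,\quad \bar U_t=\varphi(\bar Y_t),\quad \bar Y^\alpha_{t+1}=\zeta^\alpha_t(\bar Y^\alpha_t,\bar U^\alpha_t),\qquad Z^\alpha_{2D}=S,\quad Z^\alpha_{t+1}=\zeta^\alpha_t(Z^\alpha_t,\bar U^\alpha_t).$$
Let $\sigma(\zeta)$ be the first $t$ such that, for some class $c$,
$$\#\{(t',\alpha):\ 2D\le t'\le t,\ c(\alpha)=c,\ |Z^\alpha_{t'}|>1\}>mN_c/16 .$$
Put $\sigma(\zeta)=\infty$ if this does not happen by the end of the replay. Whether $\sigma(\zeta)\le t$ depends only on the tables at times $2D,\dots,t-1$. For the random array $\xi$ itself, $\bar Y(\xi)$ has law $P_y$, and Lemma~3(b) gives
\begin{equation}
P(\sigma(\xi)<\infty)\le\sum_c2^{N_c}e^{-mN_c/(64\tau)}\le\sum_ce^{-mN_c/(128\tau)}. \label{sigma}
\end{equation}

2.\ \emph{The permutation.} For $\xi\in\mathcal E$, construct $\zeta=\Phi(\xi)$ by running the replay. When the request of arm $\alpha$ at time $t$ is served, exchange the entry $\xi^\alpha_t(Y^\alpha_t,U^\alpha_t)$ with the table entry that produced the record. Make these exchanges only at times $t<\sigma:=\sigma(\zeta)$. This is not circular, because the tables at times $2D,\dots,t-1$ have their final values by time $t$. No entry is exchanged twice.

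A request is made only if $X^\alpha_t\ne Y^\alpha_t$, so the entry that the real arm uses at time $t$ is untouched. Thus, for $2D\le t<\sigma$, and as long as no request fails,
\begin{equation}
Y^\alpha_{t+1}=\zeta^\alpha_t(Y^\alpha_t,U^\alpha_t),\qquad X^\alpha_{t+1}=\zeta^\alpha_t(X^\alpha_t,U^\alpha_t). \label{flow}
\end{equation}
So $Y$ agrees with $\bar Y(\zeta)$, and both $X^\alpha_t$ and $Y^\alpha_t$ lie in $Z^\alpha_t$. Before $\sigma$, and up to and including a first failure, class $c$ therefore makes at most $mN_c/16$ requests.

A sound arm passes on a request only after handing over at least $m/4$ records. So at most $N_c/4$ sound arms of class $c$ do so. A failure would require all of them to do so, and hence no request fails before $\sigma$. Call an arm a \emph{cut} if it is sound and its shelf passes on no request before $\sigma$. We have shown that
\begin{equation}
\mbox{more than half of the arms of each class are cuts.} \label{cuts}
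\end{equation}

3.\ \emph{$\Phi$ is injective on $\mathcal E$.} Suppose that $\xi,\tilde\xi\in\mathcal E$ have the same image $\zeta$. The two runs then have the same $\sigma$, and the same $Y_t$ and $U_t$ before $\sigma$. Let $\Lambda^\alpha$ be the set of requests made before $\sigma$ that arrive at the shelf of $\alpha$. A request is identified by its time and its origin. These determine its type and its place in the order of arrival. We make two observations.

First, \emph{$\zeta$ and $X^\alpha_{2D}$ determine the requests issued by $\alpha$.} This is immediate from (\ref{flow}).

Second, \emph{$\zeta$ and $\Lambda^\alpha$ determine the exchanges made at the shelf of $\alpha$, the requests that it passes on, and $X^\alpha_{2D}$.} To see this, rebuild the path of $\alpha$ from the given state $X^\alpha_0$. Suppose it is known up to a time $t<D$. Then we know the pair $(i,u)=(X^\alpha_t,U^\alpha_t)$, and that this is its $n$-th occurrence, say. The record made at time $t$ is handed over exactly when $\Lambda^\alpha$ contains at least $n$ requests of this type, and it goes to the $n$-th of them. If that request is $(t',\alpha')$, then $X^\alpha_{t+1}=\zeta^{\alpha'}_{t'}(i,u)$. If there is no such request, then $X^\alpha_{t+1}=\zeta^\alpha_t(i,u)$. This recovers the path up to time $D$, the exchanges, and the requests left unserved. The tables at times $D,\dots,2D-1$ are never changed, so $X^\alpha_{2D}$ is recovered too.

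The set $\Lambda^{\alpha+1}$ consists of the requests issued by $\alpha$ and those passed on by $\alpha$. By the two observations, if $\Lambda^\alpha$ is the same in both runs, so is $\Lambda^{\alpha+1}$.

It remains to start this induction. By (\ref{cuts}), each class contains an arm $\beta$ that is a cut in \emph{both} runs. It passes on nothing. Since it is sound, $X^\beta_{2D}$ is determined by the unchanged tables at times $D,\dots,2D-1$. By the first observation, $\Lambda^{\beta+1}$ is the same in both runs. Going once round each ring, all the sets $\Lambda^\alpha$ agree, and hence all the exchanges agree. Undoing them gives $\xi=\tilde\xi$.

4.\ \emph{Conclusion.} Each exchange involves two entries of the same type, which have the same law. So the arrays $\xi$ and $\Phi(\xi)$ have the same probability. By injectivity, for every set $B$ of arrays,
\begin{equation}
P(\xi\in\mathcal E,\ \Phi(\xi)\in B)\le P(\xi\in B). \label{dom}
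\end{equation}
This remains true after averaging over the controls of the pause.

Let $G:=\mathcal E\cap\{\sigma(\Phi(\xi))=\infty\}$. Lemma~4, (\ref{sigma}), and (\ref{dom}) with $B=\{\sigma<\infty\}$ give the bound on $P(G^c)$. On $G$ we have $Y=\bar Y(\Phi(\xi))$, so (\ref{dom}) gives (iii). On $\mathcal E$, each type of class $c$ has at least $3mN_c/16\ge DN_c/(11\tau)$ records, which is (i). Finally, on $G$ there are at most $mN/16\le ND$ pairs with $X^\alpha_t\ne Y^\alpha_t$. Arms that have met stay together, so (ii) follows. \done

We can now state and prove the main result. Let
$$L_0:=\Big(256\tau^2+\frac{6\tau}{\rho^2}\Big)\log\frac{250d^2\tau}{q}.$$

\head{Theorem 1} Assume (C0)--(C2) and let $L\ge L_0$. For any initial and reference configurations, the scheme of Section III has the following properties.

(a) For all $T\ge1$,
$$|R(T)|\le\kappa L\,(4N+12\log T).$$

(b) Suppose that all transition probabilities are at least $p_*>0$. Suppose also that the class with the largest index has more than $M$ arms, and the class with the smallest index has more than $N-M$ arms. (These two conditions are automatic for identical arms.) Then
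$$\sup_T|R(T)|\le25\,\kappa LN\log(4L/p_*).$$

(c) The law of the infinite virtual trajectory, obtained by joining the replays of all epochs, is within $e^{-N}$ of $P_y$ in total variation.

\head{Proof} 1.\ \emph{Good epochs.} Let $G_k$ be the event that $\hat\varphi=\varphi$ in epoch $k$ and that, if the epoch has a pause, the event $G$ of Lemma~5 occurs. Here $G$ refers to a replay with the true policy $\varphi$ on the same tables. This coincides with the actual replay when $\hat\varphi=\varphi$, so it does not matter that the records are also used for estimation.

Note that $D_kN_c\ge Ls_k$. If there is no pause, or if $G$ occurs, the estimate uses at least $n:=Ls_k/(11\tau)$ samples of each type. Consider one of the $2d(d+1)J$ empirical means. Let $\nu_t$ be its number of samples and $W_t$ their centered sum. By Hoeffding's lemma, $\exp(\pm4\rho W_t-2\rho^2\nu_t)$ are supermartingales. By the maximal inequality, the probability that this mean ever errs by more than $\rho$ with $\nu_t\ge n$ is at most $2e^{-2\rho^2n}$. Lemmas 2 and 5, with $L\ge L_0$ and $J\le s_k$, now give
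\begin{equation}
P(G_k^c)\le\big(2+4d(d+1)\big)J\Big(\frac{q}{250d^2\tau}\Big)^{s_k}\le\delta_k:=\Big(\frac q{25\tau}\Big)^{s_k}\le e^{-3s_k}. \label{delta}
\end{equation}

Condition on the history at the start of epoch $k$. The law of the virtual path of this epoch, restricted to $G_k$, is bounded above by $P_{y_k}$. Moreover, on $G_k$ this path ends at $y_{k+1}$. Both facts follow from Lemma~5 if there is a pause, and are immediate otherwise. By induction, the law of the whole virtual trajectory, restricted to $\bigcap_kG_k$, is bounded above by $P_y$. Since $\sum_k\delta_k\le e^{-N}$, this proves (c).

2.\ \emph{The virtual reward.} Let virtual time count replay steps only, so that epoch $k$ begins at virtual time $t_k:=\sum_{l<k}T_l$. Let $H_k$ be the sum of the mean rewards $r^{c(\alpha)}(Y^\alpha,U^\alpha)$ over all arms, and over those steps of epoch $k$ whose virtual time is less than $T$.

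The variable $H_k+v_{T-t_{k+1}}(y_{k+1})$ takes values in a fixed interval of length $NT_k+N\tau q^{-N}$, by Lemma~3(a). On $G_k$ it equals a function of the virtual path that has values in the same interval and has mean $v_{T-t_k}(y_k)$ under $P_{y_k}$. By step 1,
$$\big|E[H_k+v_{T-t_{k+1}}(y_{k+1})]-E[v_{T-t_k}(y_k)]\big|\le\delta_k\big(NT_k+N\tau q^{-N}\big).$$
Summing over the epochs with $t_k<T$, the terms in $v$ telescope:
\begin{equation}
\Big|E\sum_kH_k-v_T(y)\Big|\le\sum_k\delta_k\big(NT_k+N\tau q^{-N}\big). \label{virtual}
\end{equation}

3.\ \emph{The real reward.} If $n$ of the first $T$ real steps belong to pauses, the others are the first $T-n$ virtual steps. So the sum of the real mean rewards differs from $\sum_kH_k$ by at most $Nn$ plus the number of pairs $(t,\alpha)$ with $t<T$ and $X^\alpha_t\ne Y^\alpha_t$.

An epoch without a pause contributes nothing to this difference. An epoch with a pause contributes at most $2ND_k+ND_k=3\kappa Ls_k$ on $G_k$, and at most $NT_k$ more on $G_k^c$. Since $T_k\le\kappa Ls_k+2e^{s_k}$ and $s_k\ge2^{k+1}$, (\ref{delta}) gives
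$$\sum_k\delta_k\big(2NT_k+N\tau q^{-N}\big)\le\kappa LN\sum_ke^{-3s_k}\big(2s_k+4e^{s_k}+1\big)\le\kappa LN .$$
Combining this with (\ref{virtual}),
\begin{equation}
|R(T)|\le\kappa L\Big(N+3\sum_ks_k\,P(\mbox{epoch $k$ begins before $T$ and has a pause})\Big). \label{master}
\end{equation}
An epoch $k\ge1$ can begin before $T$ only if $e^{s_{k-1}}\le T$, that is, $s_k\le2\log T$. So the sum in (\ref{master}) is at most $\max(N,4\log T)$. This proves (a).

4.\ \emph{The pauses stop.} Under the hypotheses of (b), each type has a \emph{witness}, by which we mean a configuration in which $\varphi$ uses it. For $(c,i,0)$, put one arm of class $c$ in state $i$, and $M$ other arms in the class and state with the largest index. For $(c,i,1)$, put instead $N-M$ other arms in the class and state with the smallest index.

Let $k_0$ be the least $k$ with $2^k\ge2\log(4L/p_*)$, and let $k\ge k_0$. Whatever the controls, the next configuration is a given witness with conditional probability at least $p_*^N$. So the number of its occurrences in the last $\lceil e^{s_k}\rceil$ steps of epoch $k$ dominates a binomial variable with mean at least
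$$e^{s_k}p_*^N\ge s_ke^{s_k/2}p_*^N\ge4Ls_k=2Ls_{k+1}.$$
By the Chernoff bound, some witness occurs fewer than $Ls_{k+1}$ times with probability at most $2dJe^{-Ls_k/2}\le e^{-3s_k}$. On $G_k$ the real arms follow $\varphi$ during these steps. Hence epoch $k+1$ has a pause with probability at most $2e^{-3s_k}$. The sum in (\ref{master}) is therefore at most
$$2^{k_0+1}N+4\sum_ks_ke^{-3s_k}\le8N\log(4L/p_*)+1 .$$
Since $\log(4L/p_*)>6$, this proves (b). \done

For fixed single-arm models and a fixed $M/N$, the threshold $L_0$ does not depend on $N$. Any choice $L=L(N)\to\infty$ therefore meets it for all large $N$, with no prior knowledge. Note also that indexability entered only through Lemma~2. The theorem holds for any stationary policy that is computed from the model and is unchanged by perturbations of size $\rho$. This includes the priority policies of \cite{Verloop} for non-indexable arms, whenever their ranking is locally constant.

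The freedom to choose $y$ also gives a bound against the true optimum. For a known model, an exponentially small optimality gap without a global attractor was obtained in \cite{Hong2}.

\head{Corollary 1} Consider identical arms that satisfy (C0)--(C2), with $M=\mu N$. Suppose that the mean field map $\Psi$ has a unique fixed point $x^*$, that it is locally asymptotically stable, and that it is nonsingular: for some state $i^*$,
\begin{equation}
\sum_{i:\,\lambda(i)>\lambda(i^*)}x^*(i)<\mu<\sum_{i:\,\lambda(i)\ge\lambda(i^*)}x^*(i). \label{nonsing}
\end{equation}
Fix $L\ge L_0$. Make one preliminary pause with parameter $D_0$, and let $y$ be a configuration obtained by rounding a fixed point of the estimated mean field map. Then discard the data and run the scheme with this $y$. There are $C,\gamma>0$ such that, from every initial configuration and for all $T\le e^{\gamma N}$, the expected reward is within $CN$ of that of the best admissible control.

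\head{Proof} We may assume that $N$ is large. By local stability, there are a closed ball $\K$ around $x^*$ and an $n_0$ as in Lemma~1, such that all orbits starting in $\K$ satisfy (\ref{nonsing}) with a fixed margin.

The estimated map has a fixed point by Brouwer's theorem. By Lemma~2, this map tends to $\Psi$ uniformly as the estimation error tends to zero. By compactness, its fixed points then tend to $x^*$. Lemma~5(i) and the concentration bound in step 1 above show that the empirical distribution of $y$ lies in $\K$, except with probability $O(e^{-\gamma'N})$.

Let $(V,g)$ solve (\ref{DP}) at $\lambda=\lambda(i^*)$. Then
$$r(i,u)\le g-\lambda(1-u)+V(i)-\sum_jp(j|i,u)V(j),$$
with equality when $u$ maximizes $Q(i,\cdot)$. Sum over arms and times. Every admissible control earns at most $Tg_N+N\spn(V)$ in expectation, where $g_N:=Ng-\lambda(N-M)$.

Under $\varphi$, equality holds for every arm whenever the empirical distribution satisfies (\ref{nonsing}). If that of $y$ lies in $\K$, Lemma~1 therefore gives, after decreasing $\gamma'$ if necessary,
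$$v_T(y)\ge Tg_N-N\spn(V)-O(NT^2e^{-\gamma'N}).$$
The preliminary pause costs $O(N)$. Apply Theorem~1(a) conditionally on it, and take $\gamma=\gamma'/2$. \done

\section{Conclusions}

The Whittle index policy can be learned at a total cost of order $N$ for identical arms with positive kernels, and of order $N+\log T$ for several classes. These orders are optimal, and they hold even when the policy itself takes an exponential time to forget a disturbance. The tool is a way to restart a population on the trajectory of a prescribed policy, without knowing the model, at a constant cost per arm and with an exponentially small error.

Our bounds are for a scheme that estimates the indices from transition counts, and not for the unmodified iteration of \cite{AB}. They require distinct indices and a sufficiently large tuning constant. It remains open to obtain exactly the order $N$ with no tuning, and to find the best dependence on $\rho$ and on $\kappa$.

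\end{document}
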